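# Optimal Rates for Piecewise Polynomial Approximation of Tame Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the uniform approximation of Lipschitz tame functions of $n\ge2$ variables by regression trees of depth $l$, with affine splits and polynomials of degree $N$ on the leaves. Bareilles, Aspman, Němeček and Mareček bounded the error by $C_1N^{-m}+C_2\,l^{-2/(n-1)}$. We show that its worst-case order is exactly
$$N^{-1}\,2^{-l\min\{(N+1)/n,\ 2/(n-1)\}},$$
jointly in $l$ and $N$, unless $(n,N)$ is $(2,3)$ or $(3,2)$. For these two pairs the same holds up to a factor polynomial in $l$, and for $(2,3)$ such a factor is necessary. The upper bound is uniform over definable families. The lower bounds hold for all partitions into $2^l$ convex sets.

## 1. Introduction

A function is *tame* if it is definable in an o-minimal expansion of the real field. Semialgebraic functions are tame, and so are neural networks with ReLU, sigmoid or $\tanh$ activations. A tame function is smooth outside a set of lower dimension. This suggests cutting its domain recursively by hyperplanes and fitting a polynomial on each piece.

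Let $E_{l,N}(f,A)$ be the least uniform error on $A\subset\mathbb R^n$ achievable in this way with a tree of depth $l$ and polynomials of degree $N$. For a Lipschitz tame function on a compact quasiconvex set, the main theorem of Bareilles, Aspman, Němeček and Mareček [1] states that, for every $m>1$,
$$E_{l,N}(f,A)\le C_1N^{-m}+C_2\,l^{-2/(n-1)}.\tag{1}$$
We determine the true order of this error.

There are two difficulties. The singular set of $f$ is curved, and has singularities of its own in all dimensions. Moreover, the derivatives of $f$ can be unbounded on the regions where it is smooth, as for $|x_2-x_1^2|^{3/2}$. A regular grid and Jackson's theorem avoid both difficulties and give $O(N^{-1}2^{-l/n})$ for any Lipschitz function. This elementary bound already implies (1), so it is also a benchmark to beat. We show that tameness at least doubles its exponent.

**Related work.** In tame geometry, we know of no improvement on these two bounds for general Lipschitz tame functions. The proof of (1) assumes regular defining equations for the strata, and uses finite $C^m$ norms of $f$ on the cells. Kinn and Petersen [8] obtain $L^p$ rates for ReLU networks, also under assumptions of smooth extendability. We make no assumption of this kind. We use instead an inequality of Gromov [7], developed by Kurdyka and Pawłucki [9] and by Parusiński and Rainer [16].

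In approximation theory, the exponent $2/(n-1)$ is familiar from polyhedral approximation of convex bodies [6]. Resolving a smooth interface with cells of length $w$ and thickness $w^2$ is standard [4, 14]. The competition between the cost of the interface and that of the smooth regions is discussed in [14]. Dekel and Leviatan [3] study polynomial approximation on binary space partitions. In machine learning, the rate of Li, Xu and Yan [10] for oblique trees with affine leaves corresponds to $2^{-2l/n}$, and is proved for $C^2$ functions. We obtain that rate for all Lipschitz tame functions.

Our induction on scales borrows the idea of rescaling within a family of bounded complexity. It appears in the work of Yomdin [17] and Gromov [7] on entropy and, with affine rescalings, in decoupling theory [11].

**Our contributions.** We prove:

- an upper bound with the optimal exponent for every $n\ge2$ and $N\ge1$, with no assumption on the singularities (Theorem 1);
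- lower bounds that match it up to a constant, except for two pairs $(n,N)$, and an example showing that one of these exceptions is necessary (Theorem 2).

**Notation.** We write $Q=[-1,1]^n$, $aQ=[-a,a]^n$ and $x=(x',x_n)$. The Euclidean norm is $|\cdot|$, and $B(x,r)$ is an open ball. The space of polynomials of degree at most $N$ is $\mathcal P_N$. Positive constants $c,C$ may change from line to line.

## 2. Background on tame geometry

### 2.1. Definable families

Fix an o-minimal expansion of the real field. This is a collection of subsets of the spaces $\mathbb R^k$, called *definable*, that contains the semialgebraic sets and is closed under Boolean operations, products and projections. Its subsets of $\mathbb R$ must be finite unions of points and intervals. A function is definable if its graph is. A *definable family* of sets or functions consists of the fibres of one definable set or function over a parameter.

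We use the following standard results [5]: $C^m$ cell decomposition, definable choice, the formula for the dimension of a set in terms of its fibres, and the frontier inequality $\dim(\overline X\setminus X)<\dim X$ for $X\ne\emptyset$.

### 2.2. Derivatives of tame functions

Cell decomposition gives no bound on derivatives. The following result does.

**Proposition 1** ([16, Proposition 2.4]). *Let $\psi_a:V_a\to\mathbb R$ be a definable family of functions on open subsets of $\mathbb R^d$, and let $m\ge1$. There is a definable family of closed sets $Y_a$, with $\partial V_a\subset Y_a\subset\overline{V_a}$ and $\dim Y_a<d$, such that $\psi_a$ is $C^m$ on $V_a\setminus Y_a$ and*
$$|\partial^\alpha\psi_a(u)|\le C(d,m)\,r^{-|\alpha|}\sup_{B(u,r)}|\psi_a|$$
*whenever $B(u,r)\subset V_a\setminus Y_a$ and $|\alpha|\le m$.*

## 3. Approximation of tame functions

**Definition 1** (Trees and errors). A *tree* is a finite binary tree in which each internal node carries a split $\{a\cdot x<b\}$, $\{a\cdot x\ge b\}$. It partitions any set $A$ into pieces, called its *leaves*. We let $E_{l,N}(f,A)$ be the infimum of $\sup_A|f-p|$ over all $p$ that agree with an element of $\mathcal P_N$ on each leaf of a tree of depth at most $l$.

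Redundant splits make any tree complete, so this is the error studied in [1]. Put
$$\rho=\min\Big\{\frac{N+1}{n},\ \frac{2}{n-1}\Big\}.$$
Call $(n,N)$ *critical* if the two terms are equal. The only critical pairs are $(2,3)$ and $(3,2)$.

**Theorem 1** (Main result). *Let $n\ge2$, let $A\subset\mathbb R^n$ be bounded, and let $f:A\to\mathbb R$ be definable and $K$-Lipschitz. There is a constant $C$ such that, for all $l\ge0$ and all $N\ge1$ with $(n,N)$ not critical,*
$$E_{l,N}(f,A)\le C\,K\operatorname{diam}(A)\,N^{-1}\,2^{-\rho l}.\tag{2}$$
*For the critical pairs, (2) holds with an additional factor $(1+l)^{56}$. One constant $C$ serves for all members of a definable family that satisfy the hypotheses.*

Define $E^{\rm cvx}_{l,N}(f)\le E_{l,N}(f,Q)$ by allowing any partition of $Q$ into at most $2^l$ convex sets.

**Theorem 2** (Optimality).

1. *For all $n\ge2$ and $N\ge1$, some semialgebraic $1$-Lipschitz function $f$ on $Q$ satisfies $E^{\rm cvx}_{l,N}(f)\ge c_nN^{-1}2^{-\rho l}$ for every $l\ge0$. Whenever $\rho=2/(n-1)$, one can take a fixed multiple of $\big|x_n-|x'|^2\big|$.*
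2. *For $n=2$, some Lipschitz function $f$ definable in $\mathbb R_{\exp}$ satisfies $E^{\rm cvx}_{l,3}(f)\ge c\sqrt l\,4^{-l}$ for all large $l$.*

To compare (2) with (1), take $N\ge4$, or $n\ge4$ and $N\ge2$. The first term of (1) disappears. In the second, $l$ is replaced by $2^l$ and a factor $1/N$ is gained. In particular, for $n\ge4$, quadratic leaves reach accuracy $\varepsilon$ at depth $\frac{n-1}{2}\log_2(1/\varepsilon)+O(1)$. At any fixed degree, this depth is optimal in the worst case up to the additive constant.

No connectedness is required of $A$. For networks with a fixed architecture and definable activations on a cube, $C$ does not depend on the weights.

**Proof outline of Theorem 1.** We measure the error on a leaf by an affinely invariant Lipschitz seminorm. Jackson's theorem then supplies the factor $1/N$. We treat all affine rescalings of $f$ together, since they form one definable family.

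Consider a singular stratum of dimension $d$. Near most of its points, boxes of length $w$ and thickness $w^2$ have error $O(w^2)$, and isolating them costs depth $d\log_2(1/w)+O(1)$. If $\rho d<2$, the gain exceeds the cost. These boxes can then be rescaled and handled by induction, with no loss in the rate.

When $\rho=2/(n-1)$, hypersurfaces leave no such margin, and we construct their trees directly. Discarding the regions above and below a hypersurface by separate cuts would waste a level of the tree at each stage. We use $k$ tilted slabs instead. The two outer slabs remove those regions, and the other $k-2$ share the hypersurface. The loss is a factor $1+O(1/k)$ per stage, and we choose $k$ so that the product of these losses is bounded.

Appendix A contains the estimates from tame geometry. Theorems 1 and 2 are proved in Appendices B and C.

## 4. Conclusions and limitations

The optimal exponent is $\rho$ for all $n\ge2$ and $N\ge1$, and arbitrary convex partitions do not improve it. For the two critical pairs we do not determine the correct power of $l$. We have not optimized the value $56$, and we do not know whether $(3,2)$ needs an extra factor at all. The constant in Theorem 1 is not explicit, and we do not address computing the trees from samples.

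## Appendix A. Tame geometry

In Appendices A and B, every definable object belongs to a definable family whose parameter we suppress. The definable sets constructed from it again form definable families. **All constants, including the numbers of pieces in decompositions, are independent of the parameter.** We set $\operatorname{dist}(x,\emptyset)=\infty$.

### A.1. Generic bounds

Let $V\subset\mathbb R^d$ be open. A definable function $\mu$ on $V$ is *generically bounded* if there is a closed definable set $Y$ with $\dim Y<d$ such that, for every $r>0$,
$$|\mu(u)|\le C_r\qquad\text{whenever }u\in V,\ \operatorname{dist}(u,Y)\ge r .$$
The function may be infinite or undefined on $Y$, and we may assume $Y\supset\partial V$. By Proposition 1, the partial derivatives of a generically bounded function are generically bounded.

The next lemma is a uniform substitute, with exponent $1/2$, for Verdier's regularity condition (cf. [12]). Empty suprema are $0$.

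**Lemma A.1.** *Let $F(u,t)$ be a definable $C^1$ function on an open set $\Omega\subset V\times\{t\in\mathbb R^e:0<|t|<1\}$. If $\sup_t(|F|+|t||\nabla_tF|)$ is generically bounded on $V$, then so is $\mu(u)=\sup_t|t|^{1/2}|\nabla_uF|$.*

*Proof.* Let $u\mapsto t(u)$ be a definable section of $\Omega$ over an open subset of $V$. The maps $y(u)=t(u)/|t(u)|^{1/2}$ and $\psi(u)=F(u,t(u))$ are generically bounded, hence so are their derivatives. Since $t=|y|y$, we have $\|Dt\|\le2|t|^{1/2}\|Dy\|$. Along the section, the chain rule gives
$$|t|^{1/2}|\nabla_uF|\le|\nabla\psi|+2|t|\,|\nabla_tF|\,\|Dy\|.\tag{A.1}$$
So the left side is generically bounded. On the interior of $\{0<\mu<\infty\}$, apply this to a section along which the left side is at least $\mu/2$.

It remains to show that $\{\mu=\infty\}$ has empty interior. Suppose that it contains a ball $B$ for some value of the parameter, and fix that value. Choose sections $t_\varepsilon$ over $B$, definably in $\varepsilon\in(0,1)$, along which the left side of (A.1) exceeds $1/\varepsilon$. Apply the first paragraph with $\varepsilon$ as the parameter. It gives sets $Y_\varepsilon$ of dimension less than $d$ such that $\operatorname{dist}(u,Y_\varepsilon)\to0$ as $\varepsilon\to0$, for each $u\in B$. The set $\{(u,\varepsilon):u\in Y_\varepsilon\}$ has dimension at most $d$, and its frontier contains $B\times\{0\}$. This contradicts the frontier inequality. ∎

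### A.2. Estimates along a sheet

For $d<n$, a *$d$-sheet* is, after a permutation of coordinates, the graph of a definable $C^1$ map $\phi:V\to\mathbb R^{n-d}$, where $V\subset\mathbb R^d$ is open and all entries of $D\phi$ are at most $2$ in absolute value. A $0$-sheet is a point. For $x=(u,y)\in V\times\mathbb R^{n-d}$ we write $\pi x=u$ and $t(x)=y-\phi(u)$. The *linearization of $t$ at $u_0$* is
$$\lambda(u,y)=y-\phi(u_0)-D\phi(u_0)(u-u_0).$$

Every definable $X$ with $\dim X\le d$ is a finite union of $d$-sheets and a set of lower dimension. We will need the following construction of these sheets.

Decompose $X$ into $C^1$ cells. Let $X^\circ$ consist of the points of $d$-dimensional cells that lie in the closure of no other cell. Then $\dim(X\setminus X^\circ)<d$, and $X$ is a $C^1$ manifold near each point of $X^\circ$. For a set $I$ of $d$ coordinates, let $X_I\subset X^\circ$ be the set where the tangent space is the graph, over those coordinates, of a matrix with entries in $(-2,2)$. Each point of $X^\circ$ lies in some $X_I$, and even with entries in $[-1,1]$: choose a largest minor of a tangent basis and use Cramer's rule.

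Now decompose $X_I$ into $C^1$ cells, listing the coordinates in $I$ first. The $d$-dimensional cells are open in $X^\circ$, so they project onto open sets and are graphs. Thus $X_I$ is a disjoint union of sheets over the coordinates $I$ and a remainder of dimension less than $d$.

For the rest of this appendix, fix $m\ge2$ and a definable $1$-Lipschitz function $g$ on $3Q$ with $g(0)=0$. Apply Proposition 1 on the interior of $2Q$, first to $g$ and then to its first derivatives. We obtain a compact definable set $Z\subset2Q$, containing $\partial(2Q)$, such that $\dim Z\le n-1$, the function $g$ is $C^m$ on $2Q\setminus Z$, and
$$\|D^kg(x)\|\le C\operatorname{dist}(x,Z)^{1-k}\qquad(x\in2Q\setminus Z,\ 1\le k\le m).\tag{A.2}$$

**Lemma A.2.** *For every $d$-sheet $\Gamma\subset2Q$ there is a definable $\Gamma'\subset2Q$, with $\dim\Gamma'<d$, that has the following property. Let $0<r\le1$ and $z\in\Gamma$, with $\operatorname{dist}(z,\Gamma')\ge r$. Then $B=B(\pi z,r/(6n))$ lies in $V$, and the following hold with constants depending on $r$.*

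*(a) $\|\phi\|_{C^m(B)}\le C$.*

*(b) Let $u_0\in B$, and let $\lambda$ be the linearization of $t$ at $u_0$. There is $P\in\mathcal P_1$ such that, for every $\delta>0$,*
$$|(g-P)(x)-(g-P)(\hat x)|\le C\delta\,|\pi x-\pi\hat x|+|\lambda(x)-\lambda(\hat x)|$$
*for any two points of the set $\{x:\pi x\in B,\ |\pi x-u_0|\le\delta,\ |t(x)|\le\delta^2,\ |t(x)|<1\}$.*

*(c) Suppose $d=n-1$. If $x\in2Q$, $\pi x\in B$, and $\tau=|t(x)|$ satisfies $0<\tau<\min\{1,3n\operatorname{dist}(x,Z)\}$, then*
$$|D^mg(x)[v_1,\dots,v_m]|\le C\tau\prod_{i=1}^m\Big(\frac{|\pi v_i|}{\sqrt\tau}+\frac{|Dt(x)v_i|}{\tau}\Big).$$

*Proof.* For $d=0$, take $\Gamma'=\emptyset$ and $P=0$. Otherwise put
$$g_0(u)=g(u,\phi(u)),\qquad G(u,t)=g(u,\phi(u)+t)-g_0(u)\quad(|t|<1).$$
The functions $\phi$ and $g_0$ are bounded, so their derivatives up to order $m$ are generically bounded. We work over the open set where both are $C^m$.

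*Tangential derivatives.* The function $G$ is $1$-Lipschitz in $t$, and $G(u,0)=0$. Wherever $G$ is $C^1$ and $t\neq0$, the function $F=G/|t|$ therefore satisfies $|F|+|t||\nabla_tF|\le3$. By Lemma A.1,
$$\sup_t|t|^{-1/2}|\nabla_uG|\quad\text{is generically bounded},\tag{A.3}$$
where the supremum runs over these points.

If $d=n-1$, let $\Omega$ be the open set of pairs $(u,t)$ such that $x=(u,\phi(u)+t)$ is interior to $2Q$ and $0<|t|<\min\{1,3n\operatorname{dist}(x,Z)\}$. We claim that, for $|\alpha|+k\le m$,
$$\sup_{t:(u,t)\in\Omega}|t|^{k+|\alpha|/2-1}\,|\partial_u^\alpha\partial_t^kG|\quad\text{is generically bounded}.\tag{A.4}$$
For $\alpha=0$ this follows from $|G|\le|t|$ and (A.2). Suppose it holds for $(\alpha,k)$ and $(\alpha,k+1)$. Then Lemma A.1 applies to $F=|t|^{k+|\alpha|/2-1}\partial_u^\alpha\partial_t^kG$, and gives (A.4) with one more derivative in $u$. The claim follows by induction on $|\alpha|$.

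*The set $\Gamma'$.* Let $Y\supset\partial V$ be a common exceptional set for all these bounds, containing the points where $\phi$ or $g_0$ is not $C^m$. Put $\Gamma'=\overline\Gamma\cap(Y\times\mathbb R^{n-d})$. It lies in the union of $\overline\Gamma\setminus\Gamma$ and the graph over $Y\cap V$, so $\dim\Gamma'<d$.

Lifting to $\Gamma$ the segment from $\pi z$ to a nearest point of $Y$ gives $\operatorname{dist}(z,\Gamma')\le3n\operatorname{dist}(\pi z,Y)$. Hence $B\subset V$ and $\operatorname{dist}(B,Y)\ge r/(6n)$. All the generic bounds above are therefore uniform on $B$. This proves (a).

*Proof of (b).* The function $G$ is Lipschitz on $B\times\{|t|<1\}$, and $C^1$ off a null set. By (A.3), Fubini's theorem and continuity,
$$|G(u,t)-G(\hat u,t)|\le C|t|^{1/2}|u-\hat u|.$$
Let $P$ be the first-order Taylor polynomial of $g_0$ at $u_0$. Write $g(x)=g_0(u)+G(u,t(x))$. Changing $u$ to $\hat u$ in $g_0-P$ and in the first argument of $G$ costs at most $C\delta|u-\hat u|$. Changing the second argument of $G$ costs at most
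$$|t(x)-t(\hat x)|\le|\lambda(x)-\lambda(\hat x)|+C\delta|u-\hat u|.$$

*Proof of (c).* Differentiate $g(x)=g_0(u)+G(u,t(x))$ $m$ times. The term $g_0$ contributes at most $C\prod|\pi v_i|$, which is admissible because $m\ge2$ and $\tau<1$.

Every other term is a derivative $\partial_u^\alpha\partial_t^kG$, multiplied by $|\alpha|$ coordinates of vectors $\pi v_i$ and by $k$ derivatives of $t$. Each $v_i$ is used once. By (A.4), the first factor is $O(\tau\cdot\tau^{-|\alpha|/2}\cdot\tau^{-k})$. Assign $\tau^{-1/2}$ to each coordinate and $\tau^{-1}$ to each derivative of $t$. A first derivative of $t$ then gives $|Dt(x)v_i|/\tau$. A derivative of order at least two gives at most $C\tau^{-1}\prod|\pi v_i|\le C\prod(|\pi v_i|/\sqrt\tau)$, where the products run over the vectors it uses. ∎

### A.3. A local model outside codimension two

Several sheets of $Z$ may be arbitrarily close as the parameter varies, so they have to be described together.

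**Lemma A.3.** *There is a definable $Z'\subset2Q$, with $\dim Z'\le n-2$, such that for each $r\in(0,1]$ there is $\bar r\in(0,r/4)$ with the following property. Let $z\in Z$ with $\operatorname{dist}(z,Z')\ge r$, and put $W=Q\cap B(z,\bar r)$. After a permutation of coordinates, there are pairwise disjoint sheets $x_n=\phi_j(x')$, $j=1,\dots,s$, with $1\le s\le C$, that satisfy (a)–(c) of Lemma A.2 over $B(\pi z,\bar r)$. Moreover, with $t_j(x)=x_n-\phi_j(x')$, we have on $W$*
$$|t_j|<1,\qquad\min_j|t_j(x)|\le2n\operatorname{dist}(x,Z),\tag{A.5}$$
$$|\nabla\phi_i-\nabla\phi_j|\le C|\phi_i-\phi_j|^{1/2}.\tag{A.6}$$
*The constants depend on $r$.*

*Proof.* Apply the construction of Section A.2 to $Z$, with $d=n-1$. Let $Z'$ be the union of $Z\setminus Z^\circ$, the remainders of all the sets $Z_I$, and the sets $\Gamma'$ of all their sheets.

Permute coordinates so that $z$ lies on a sheet $\Gamma$ of $Z_I$, with $I=\{1,\dots,n-1\}$ and $|\partial_i\phi(z')|\le1$ for all $i$. Write $t=x_n-\phi(x')$. We claim that $Z\cap B(z,2\bar r)\subset Z_I$ if $\bar r$ is small.

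Suppose that $z^*\in Z\cap B(z,2\bar r)$ is not in $Z_I$. Its tangent hyperplane then contains a vector $v=e_n+be_i$ with $i<n$ and $|b|\le1/2$. Hence $Dt(z)v\ge1/2$. The point $z^*$ lies on some sheet, at distance at least $r/2$ from $Z'$. By Lemma A.2(a), that sheet contains a curve $\zeta:[-c,c]\to Z$ with $\zeta(0)=z^*$, $\zeta'(0)=v$ and $|\zeta''|\le C$. Thus
$$|t(\zeta(0))|\le C\bar r,\qquad(t\circ\zeta)'(a)\ge\tfrac12-C(\bar r+|a|).$$
For small $\bar r$, the curve crosses $\Gamma$ transversally within distance $C\bar r<r$ of $z$. The crossing point cannot belong to $Z^\circ$, so it belongs to $Z'$. This contradiction proves the claim.

Take the sheets of $Z_I$ that meet $B(z,2\bar r)$. For small $\bar r$, Lemma A.2 applies to each of them over $B(\pi z,r/(24n))$, and $|t_j|<1$ on $W$. A point of $Z$ nearest to $x\in W$ lies in $B(z,2\bar r)$, hence on one of these sheets. Since each $t_j$ is $2n$-Lipschitz, (A.5) follows.

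Finally, (A.6) is Glaeser's inequality. The function $\psi=|\phi_i-\phi_j|$ has bounded $C^2$ norm on the larger ball, because the sheets are disjoint. For $u\in\pi W$ and $0\le a\le c$, Taylor's formula gives $0\le\psi(u)-a|\nabla\psi(u)|+Ca^2$. Take $a$ to be a small constant times $\sqrt{\psi(u)}$. ∎

## Appendix B. Proof of Theorem 1

Put $m=\min\{N+1,5\}$. Since $5/n>2/(n-1)$, we have $\rho=\min\{m/n,2/(n-1)\}$. Only four values of $m$ occur, so constants may depend on $m$. We use repeatedly that $2^p-1$ parallel cuts can be made by a tree of depth $p$.

### B.1. An affinely invariant error and a Jackson estimate

Let $S$ be bounded and convex, and let $g$ be Lipschitz on $S$. Let $[g]_S$ be the least $\kappa\geq0$ such that
$$|g(x)-g(y)|\le\kappa a\qquad\text{whenever }x,y\in S,\ a>0,\ x-y\in a(S-S).$$
Define
$$U_l(g,S)=\inf_{\text{trees of depth}\le l}\ \ \max_{\text{leaves }S'\subset S}\ \ \inf_{P\in\mathcal P_{m-1}}[g-P]_{S'}.$$
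This quantity is nonincreasing in $l$, nondecreasing in $S$, and absolutely homogeneous in $g$. It is unchanged by affine changes of variables and by adding an affine function to $g$. If a tree has leaves $S_i$ at depths $j_i\le l$, then $U_l(g,S)\le\max_iU_{l-j_i}(g,S_i)$.

**Lemma B.1.**

*(i) $E_{l,N}(g,S)\le C_nN^{-1}U_l(g,S)$.*

*(ii) If $g$ is $C^m$ near $S$ and $|D^mg(x)[v_1,\dots,v_m]|\le\Lambda$ for all $x\in S$ and $v_i\in S-S$, then $U_l(g,S)\le C\Lambda2^{-lm/n}$.*

*Proof.* By John's theorem, the affine hull of a bounded convex set $S'$ has coordinates in which $B(0,1)\subset S'-S'\subset\overline B(0,\sqrt n)$.

For (i), use these coordinates on a leaf $S'$. There $g-P$ is $[g-P]_{S'}$-Lipschitz on a set of diameter at most $\sqrt n$. Extend it to a ball with the same Lipschitz constant. By the multivariate Jackson theorem [15], a $1$-Lipschitz function on the unit ball lies within $C_n/N$ of $\mathcal P_N$. Since $P\in\mathcal P_N$, (i) follows.

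For (ii), use these coordinates on $S$. A grid of depth at most $l$ has leaves of diameter $\eta\le C2^{-l/n}$. On each leaf, subtract a Taylor polynomial of degree $m-1$. The remainder is $C\Lambda\eta^{m-1}$-Lipschitz, so its seminorm is at most $C\Lambda\eta^m$. ∎

Extend $f$ to a definable $K$-Lipschitz function on $\mathbb R^n$ by the formula $\inf_{y\in A}(f(y)+K|x-y|)$. Let $\mathcal G$ consist of all functions
$$g=a\,f\circ T+P\qquad(a\in\mathbb R,\ T\text{ an invertible affine map},\ P\in\mathcal P_1)$$
that are $1$-Lipschitz on $3Q$ and vanish at $0$. This is a definable family. If $f$ varies in a family, we include its parameter and $K$ among the parameters of $\mathcal G$. Appendix A provides sets $Z$ and $Z'$ for each $g\in\mathcal G$, with uniform constants. Put
$$\Psi(l)=\sup_{g\in\mathcal G}U_l(g,Q)\le2\sqrt n.$$

Let $x_0\in A$ and $\Delta=\operatorname{diam}A$. We may assume $K\Delta>0$. Then $(f(x_0+\Delta x)-f(x_0))/(K\Delta)$ belongs to $\mathcal G$, and $A\subset x_0+\Delta Q$. By Lemma B.1(i),
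$$E_{l,N}(f,A)\le C_nK\Delta\,N^{-1}\Psi(l).\tag{B.1}$$

### B.2. Isolating sets of low dimension

Let $g\in\mathcal G$ and $\theta>0$. A leaf $S$ at depth $j$ of a tree on $Q$ is *$\theta$-small* if there are an invertible affine map $T$ and $P\in\mathcal P_1$ such that
$$S\subset T(Q),\qquad T(3Q)\subset3Q,\qquad(g-P)\circ T\text{ is }\theta2^{-\rho j}\text{-Lipschitz on }3Q.$$
After subtracting a constant and dividing by $\theta2^{-\rho j}$, the last function belongs to $\mathcal G$. Hence a $\theta$-small leaf satisfies
$$U_{l-j}(g,S)\le\theta\,2^{-\rho j}\,\Psi(l-j)\qquad(l\ge j).\tag{B.2}$$

**Proposition B.2.** *Let $d<n$ and $\rho d<2$. Let $X\subset2Q$ depend definably on the parameter of $g\in\mathcal G$, with $\dim X\le d$. For every $\theta>0$ there are $J$ and $r\in(0,1]$ such that each $g$ admits a tree on $Q$, of depth at most $J$, in which every leaf is $\theta$-small or at distance at least $r$ from $X$.*

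*Proof.* The conclusion is trivial for the empty set. It is also preserved by finite unions. Indeed, take a tree for $(X_1,\theta)$, of depth at most $J_1$. At each leaf that is not $\theta$-small, attach a tree for $(X_2,\theta2^{-\rho J_1})$.

By induction on $d$, it therefore suffices to treat a $d$-sheet $\Gamma$, assuming the result for the set $\Gamma'$ of Lemma A.2. For $d=0$ that set is empty.

Start with the tree for $(\Gamma',\theta)$, with its radius $r$, and keep its $\theta$-small leaves. Cut the other leaves by a grid into pieces of diameter at most $r_1=r/(100n)$. The depth so far is bounded by a constant $J_0$. Keep the pieces at distance at least $r_1$ from $\Gamma$.

Any other piece $S$ is within $r_1$ of a point $z\in\Gamma$, and $\operatorname{dist}(z,\Gamma')\ge r/2$. Thus Lemma A.2 applies on a ball containing the $r_1$-neighbourhood of $\pi S$.

Let $w=2^{-p}$, with $p$ large. The constants below do not depend on $p$. Using depth $dp$, cut $S$ into columns over cubes of side $w$ in the variable $u$. In a nonempty column, choose $u_0$ in its projection, and let $\lambda$ be the linearization of $t$ at $u_0$. By Lemma A.2(a), there is $C_1$ such that every point of the column within $w^2$ of $\Gamma$ satisfies $|\lambda|<C_1w^2$.

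With $2(n-d)$ further cuts, split off the parts where a coordinate of $\lambda$ lies beyond $\pm C_1w^2$. They are at distance at least $w^2$ from $\Gamma$. The remaining part lies in $T(Q)$, where
$$T(a,b)=\big(u_0+wa,\ \phi(u_0)+wD\phi(u_0)a+C_1w^2b\big).$$
For small $w$ we have $T(3Q)\subset3Q$, because $T(0)\in2Q$. On $T(3Q)$ we have $|u-u_0|\le Cw$ and $|t|\le Cw^2$. By Lemma A.2(b) with $\delta=Cw$, the function $(g-P)\circ T$ is $Cw^2$-Lipschitz on $3Q$.

This leaf has depth at most $J_0+dp+2n$. It is therefore $\theta$-small once
$$C\,2^{-2p}\le\theta\,2^{-\rho(J_0+dp+2n)}.$$
Since $\rho d<2$, this holds for a large $p$ independent of $g$. ∎

### B.3. Balanced trees along hypersurfaces

In this subsection $\rho=2/(n-1)$. Put
$$\gamma=\frac mn-\rho\ge0,\qquad\omega(l)=\max_{0\le i\le l}(1+i)^{14m}2^{-\gamma i}.$$
If $\gamma>0$, then $\omega$ is bounded. The case $\gamma=0$ corresponds to the critical pairs, for which $m\le4$ and $\omega(l)\le(1+l)^{56}$.

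**Proposition B.3.** *Fix $r\in(0,1]$. For all $g\in\mathcal G$ and all sets $W$ as in Lemma A.3,*
$$U_l(g,W)\le C\,\omega(l)\,2^{-\rho l}.$$

*Proof.* Let $0<w\le1$, $h\ge1$ and $\sigma\in\{0,1,\dots\}$. A nonempty convex set $S\subset W$ has *type $(w,h,\sigma)$* if:

- $\pi S$ lies in an axis-parallel cube of side $w$;
- for some $j$, we have $|t_j|\le hw^2$ on $S$;
- at most $\sigma$ indices $i$ are *active*, meaning that $|t_i|<w^2$ somewhere on $S$.

Passing to a subset or decreasing $w$ creates no active index. Let $\Phi_\sigma(l,h)$ be the supremum of $2^{\rho l}w^{-2}U_l(g,S)$ over all $g$, $W$, $w$ and all $S$ of type $(w,h,\sigma)$. A nonempty $W$ has type $(1,1,s)$, and $s$ is bounded. So it suffices to prove $\Phi_\sigma(l,1)\le C_\sigma\omega(l)$ for every $\sigma$.

Given $S$, fix $u_0\in\pi S$, and let $\lambda_i$ be the linearization of $t_i$ at $u_0$. For a constant $C_0$,
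$$|\lambda_i-t_i|\le C_0w^2\quad\text{on }S.\tag{B.3}$$

*Step 1: two initial bounds.* We show that
$$\Phi_\sigma(l,h)\le Ch\,2^{\rho l},\qquad\Phi_0(l,h)\le Ch^m2^{-\gamma l}.\tag{B.4}$$
Suppose $|t_j|\le hw^2$ on $S$. Every $v\in S-S$ satisfies $|\pi v|\le Cw$ and $|D\lambda_jv|\le Chw^2$. Lemma A.2(b), with $\delta=C\sqrt h\,w$, gives $[g-P]_S\le Chw^2$. This is the first bound.

Now suppose that no index is active. For $x\in S$, choose $i$ minimizing $\tau=|t_i(x)|$. Then $w^2\le\tau\le hw^2$, so $|\phi_i-\phi_j|(x')\le2hw^2$. By (A.6), $|\nabla\phi_i(x')-\nabla\phi_j(u_0)|\le C\sqrt h\,w$. Hence $|Dt_i(x)v|\le Chw^2$ for $v\in S-S$.

By (A.5), we have $x\notin Z$, and Lemma A.2(c) applies to sheet $i$ at $x$. For vectors in $S-S$ it gives
$$|D^mg(x)[v_1,\dots,v_m]|\le C\tau\Big(\frac w{\sqrt\tau}+\frac{hw^2}\tau\Big)^m\le Ch^m\tau\Big(\frac w{\sqrt\tau}\Big)^m\le Ch^mw^2.$$
Lemma B.1(ii) yields the second bound.

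*Step 2: a recursion.* Let $\sigma\ge1$, $k=2^p\ge4$ and $l'=l-2p(n-1)\ge0$. We show that
$$\Phi_\sigma(l,h)\le\max\Big\{4\Phi_{\sigma-1}(l-1,h),\ \ Ch^mk^m2^{-\gamma l},\ \ \Big(1+\frac Ck\Big)\Phi_\sigma(l',Ck^6)\Big\}.\tag{B.5}$$
Let $S$ have type $(w,h,\sigma)$. If no index is active, the second term suffices by (B.4).

Suppose that two active indices satisfy $\phi_b-\phi_a\ge(2C_0+2)w^2$ throughout $\pi S$. Cut along $\lambda_a=(C_0+1)w^2$. By (B.3), $t_a\ge w^2$ on one side and $t_b\le-w^2$ on the other. Both parts have type $(w,h,\sigma-1)$. Since $2^\rho\le4$, the first term suffices.

Otherwise, recall that the differences $\phi_b-\phi_a$ have constant sign. Any two active sheets are therefore within $(2C_0+2)w^2$ of each other at some point of $\pi S$. By (A.6), $|\phi_a-\phi_b|^{1/2}$ is $C$-Lipschitz, so they are within $Cw^2$ throughout $\pi S$. Fix an active index $j$ and write $\lambda=\lambda_j$. For a constant $C_1$, the *core*
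$$\{x\in S:|\lambda(x)|<C_1w^2\}$$
contains every point of $S$ at which some $|t_i|<w^2$. So a nonempty convex subset of $S$ that misses the core has type $(w,h,0)$.

Translate the coordinate $x_1$ so that $0\le x_1\le w$ on $S$. Define the tilted coordinate
$$\xi(x)=x_1+\frac{\lambda(x)}{C_1k^2w}.$$
On the core, $|\xi-x_1|<w/k^2$. We make three rounds of cuts.

1. Divide $[-w/k^2,\,w+w/k^2]$ into $k-2$ equal intervals. Cut along the $k-1$ level sets of $\xi$ at their endpoints. This uses depth $p$, and the two outer pieces miss the core.
2. Consider the inner piece where $\xi$ lies in one of these intervals, $I$. Let $I^+$ be $I$ extended by $w/k^2$ at both ends. Divide $I^+$ into $k-2$ equal intervals, of length $w_1$, and cut along the level sets of $x_1$ at their endpoints. This uses depth $p$, and again the two outer pieces miss the core.
3. In each remaining piece, cut each of the coordinates $x_2,\dots,x_{n-1}$ into $k^2$ intervals of length $w/k^2$. This uses depth $2p(n-2)$.

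The outer pieces have type $(w,h,0)$ and depth at most $2p$. By (B.4), they contribute at most
$$2^{2p\rho}\,\Phi_0(l-2p,h)\le Ch^mk^{2m/n}2^{-\gamma l}\le Ch^mk^m2^{-\gamma l}.$$

The inner pieces have depth $2p(n-1)$. Since $|I^+|=w\big(\frac{1+2k^{-2}}{k-2}+\frac2{k^2}\big)\le w$ and $w_1=|I^+|/(k-2)$, we have
$$\frac w{k^2}\le w_1\le\Big(1+\frac Ck\Big)\frac w{k^2},\qquad w_1\le w.$$
On an inner piece, both $\xi$ and $x_1$ lie in $I^+$. Hence $|\lambda|\le C_1k^2w^2$, and $|t_j|\le Ck^2w^2\le Ck^6w_1^2$. The piece thus has type $(w_1,Ck^6,\sigma)$. Because $2^{2p(n-1)\rho}=k^4$, it contributes at most
$$k^4(w_1/w)^2\,\Phi_\sigma(l',Ck^6)\le(1+C/k)\,\Phi_\sigma(l',Ck^6).$$
This proves (B.5).

*Step 3: solving the recursion.* Put
$$R(l,h)=\max\{\omega(l),\ h^m(1+l)^{2m}2^{-\gamma l}\}.$$
We prove $\Phi_\sigma\le C_\sigma R$ by induction on $\sigma$. The case $\sigma=0$ follows from (B.4).

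For $l$ at least a suitable constant $l_*$, choose a power of two $k\in[l^2,2l^2)$. Then $l/2\le l'<l$. By (B.5) and the induction hypothesis,
$$\Phi_\sigma(l,h)\le\max\{C\,R(l,h),\ (1+Cl^{-2})\,\Phi_\sigma(l',h')\},\qquad h'=Ck^6\le C(1+l')^{12}.$$
The value $h'$ does not depend on $h$, and $R(l',h')\le C\omega(l')$.

Iterate until the depth is below $l_*$, where the first bound in (B.4) gives $\Phi_\sigma\le CR$. Since $\omega$ is nondecreasing, every value of $R$ encountered after the first is at most $C\omega(l)$. The depths encountered are distinct, so the accumulated factor is at most $\prod_{i\ge1}(1+Ci^{-2})<\infty$. Hence $\Phi_\sigma(l,h)\le C_\sigma R(l,h)$. Finally, $R(l,1)=\omega(l)$. ∎

### B.4. Proof of the main result

If $m/n<2/(n-1)$, put $X=Z$, $d=n-1$ and $\omega\equiv1$. Otherwise put $X=Z'$ and $d=n-2$, and take $\omega$ from Section B.3. In both cases $\rho d<2$. Apply Proposition B.2 with $\theta=1/2$. The leaves that are not $\frac12$-small are at distance at least $r$ from $X$.

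If $X=Z$, then (A.2) and Lemma B.1(ii) give, on each such leaf $S$,
$$U_i(g,S)\le C\,\omega(i)\,2^{-\rho i}\qquad\text{for all }i\ge0.\tag{B.6}$$

If $X=Z'$, take the radius $\bar r$ that Lemma A.3 associates with $r/2$. Cut these leaves by a grid into pieces of diameter at most $\bar r/2$. A piece at distance at least $\bar r/2$ from $Z$ satisfies (B.6) as before. Any other piece lies in $B(z,\bar r)$ for some $z\in Z$ with $\operatorname{dist}(z,Z')\ge r/2$. It satisfies (B.6) by Proposition B.3.

Thus there is $J$ such that every $g\in\mathcal G$ admits a tree of depth at most $J$ whose leaves are $\frac12$-small or satisfy (B.6). Put $M(l)=\max_{0\le i\le l}2^{\rho i}\Psi(i)$, which is finite. For $l\ge J$, (B.2) and (B.6) give
$$2^{\rho l}\Psi(l)\le\max\{C\omega(l),\ \tfrac12M(l)\}.$$
After increasing $C$, this also holds for $l<J$. Both $\omega$ and $M$ are nondecreasing, so $M(l)\le\max\{C\omega(l),\frac12M(l)\}$. Therefore $M(l)\le C\omega(l)$, and
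$$\Psi(l)\le C\,\omega(l)\,2^{-\rho l}.$$
Together with (B.1), this proves Theorem 1. ∎

## Appendix C. Proof of Theorem 2

Suppose that $Q$ is partitioned into at most $2^l$ convex sets, and that on each of them $f$ is within $\varepsilon$ of an element of $\mathcal P_N$. The functions in Sections C.1 and C.2 become $1$-Lipschitz after division by a constant depending only on $n$.

### C.1. A curved crease

Let $f(x)=\big|x_n-|x'|^2\big|$, and put $\eta=1/(n\lceil2^{l/(n-1)}\rceil)$. The grid of mesh $\eta$ in $[0,1/n]^{n-1}$ has more than $2^l$ points $u$. Two of the points $(u,|u|^2-\eta^2/8)\in Q$ therefore lie in the same piece, and so does the segment joining them.

Parametrize this segment by $s\in[-b,b]$, at unit speed in $x'$, so that $2b\ge\eta$. Along it, $f=|a^2-s^2|$, where $a^2=b^2-\eta^2/8\ge\eta^2/8$. Replacing the approximating polynomial by its even part does not increase the error. That even part is a polynomial of degree at most $N$ in $\tau=a^2-s^2$, and the range of $\tau$ contains $[-\eta^2/8,\eta^2/8]$.

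By Bernstein's theorem [2], $|\tau|$ is at uniform distance at least $c/N$ from $\mathcal P_N$ on $[-1,1]$. Hence
$$\varepsilon\ge c\eta^2/N\ge c_nN^{-1}2^{-2l/(n-1)}.$$
This proves part 1 when $\rho=2/(n-1)$.

### C.2. Low degrees

The remaining cases of part 1 are $N=1$ and $(n,N)=(2,2)$. We use the standard invariants of anisotropic approximation; see [13].

Some piece has volume at least $2^{n-l}$. By John's theorem, it contains an ellipsoid $x_0+M\overline B(0,1)$ with $|\det M|\ge c2^{-l}$. Let $f$ be a homogeneous polynomial of degree $N+1$, and let $P\in\mathcal P_N$. The top-degree part of $(f-P)(x_0+Mx)$ is $f\circ M$. Equivalence of norms gives $\varepsilon\ge c\|f\circ M\|$, where the norm is the largest absolute value of a coefficient.

For $N=1$, take $f=|x|^2$. Then $\|f\circ M\|\ge c|\det M|^{2/n}$.

For $(n,N)=(2,2)$, take $f=x_1^3+x_2^3$. The discriminant of a binary cubic is homogeneous of degree four in its coefficients, and $\operatorname{disc}(f\circ M)=(\det M)^6\operatorname{disc}(f)$. Since $\operatorname{disc}(f)\ne0$, we get $\|f\circ M\|\ge c|\det M|^{3/2}$.

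In both cases $\varepsilon\ge c2^{-l(N+1)/n}$, which completes part 1.

### C.3. The critical pair $(2,3)$

Let $L(t)=\log(1/t)$ and $\psi(t)=tL(t)^{-1/2}$. As $t\to0^+$,
$$(-1)^k\psi^{(k)}(t)\sim\tfrac12(k-2)!\;t^{1-k}L(t)^{-3/2}\qquad(k=2,3,4).$$
Fix $t_0<1/2$ so small that the left sides are at least $\frac14t^{1-k}L(t)^{-3/2}$ on $(0,t_0]$. Extend $\psi$ continuously by constants outside this interval. Put $t(x)=x_2-x_1^2$ and $f=\psi\circ t$. This function is Lipschitz on $Q$ and definable in $\mathbb R_{\exp}$.

Let $l$ be large. We may assume $0<\varepsilon\le2^{-l}$. Let
$$\Omega=\{x:0\le x_1\le\tfrac12,\ \sqrt\varepsilon\le t(x)\le t_0/2\}.$$
Suppose that a piece $S$ contains $x\in\Omega$. Put $\tau=t(x)$ and
$$\|v\|_x=|v_1|/\sqrt\tau+|Dt(x)v|/\tau.$$
For $\|v\|_x=1$ and $0\le s\le1/4$, the quadratic $q(s)=t(x+sv)$ stays in $[\tau/2,2\tau]$. It satisfies $q''=-2v_1^2$ and $|q'|/\tau+\frac32|v_1|/\sqrt\tau\ge1$. All three terms of
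$$(\psi\circ q)^{(4)}=\psi^{(4)}(q)\,q'^4+6\psi'''(q)\,q'^2q''+3\psi''(q)\,q''^2$$
are nonnegative. The first and last add up to at least $c\tau L(\tau)^{-3/2}$.

If also $x+sv\in S$, a fourth finite difference along the segment gives $c\tau L(\tau)^{-3/2}s^4\le\varepsilon$. Thus
$$s\le\eta:=C\big(\varepsilon L(\tau)^{3/2}/\tau\big)^{1/4}.$$
For large $l$ we have $\eta<1/4$, because $\tau\ge\sqrt\varepsilon$. By convexity, $S$ lies in the $\|\cdot\|_x$-ball of radius $\eta$ about $x$. This ball has area $2\eta^2\tau^{3/2}\le C\sqrt\varepsilon\,\tau L(\tau)^{3/4}$, and $t\in[\tau/2,2\tau]$ on it.

Give $\Omega$ the measure with density $t^{-1}L(t)^{-3/4}$. Every piece has measure at most $C\sqrt\varepsilon$, while $\Omega$ has measure at least $c(\log(1/\varepsilon))^{1/4}\ge c\,l^{1/4}$. Hence $2^l\sqrt\varepsilon\ge c\,l^{1/4}$, that is, $\varepsilon\ge c\sqrt l\,4^{-l}$. ∎

## References

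1. G. Bareilles, J. Aspman, J. Němeček, J. Mareček. Piecewise polynomial regression of tame functions via integer programming. arXiv:2311.13544.
2. S. Bernstein. Sur la meilleure approximation de $|x|$ par des polynomes de degrés donnés. *Acta Math.* 37, 1914.
3. S. Dekel, D. Leviatan. Adaptive multivariate approximation using binary space partitions and geometric wavelets. *SIAM J. Numer. Anal.* 43, 2005.
4. D. Donoho. Wedgelets: nearly minimax estimation of edges. *Ann. Statist.* 27, 1999.
5. L. van den Dries. *Tame Topology and O-minimal Structures.* Cambridge University Press, 1998.
6. R. Dudley. Metric entropy of some classes of sets with differentiable boundaries. *J. Approx. Theory* 10, 1974.
7. M. Gromov. Entropy, homology and semialgebraic geometry. *Astérisque* 145–146, 1987.
8. C. Kinn, P. Petersen. Fast approximation and learning of binary classification tasks in o-minimal structures using ReLU neural networks. arXiv:2607.01266.
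9. K. Kurdyka, W. Pawłucki. O-minimal version of Whitney's extension theorem. *Studia Math.* 224, 2014.
10. H. Li, J. Xu, H. Yan. Hinge regression trees and HRT-Boost: Newton-optimized oblique learning for compact tabular models. arXiv:2605.23422.
11. J. Li, T. Yang. Decoupling for smooth surfaces in $\mathbb R^3$. arXiv:2110.08441.
12. T. L. Loi. Verdier and strict Thom stratifications in o-minimal structures. *Illinois J. Math.* 42, 1998.
13. J.-M. Mirebeau. Optimal meshes for finite elements of arbitrary order. arXiv:1101.0612.
14. J.-M. Mirebeau. Adaptive and anisotropic finite element approximation: theory and algorithms. arXiv:1101.1555.
15. D. J. Newman, H. S. Shapiro. Jackson's theorem in higher dimensions. In *On Approximation Theory*, Birkhäuser, 1964.
16. A. Parusiński, A. Rainer. Uniform extension of definable $C^{m,\omega}$-Whitney jets. arXiv:2306.09156.
17. Y. Yomdin. Volume growth and entropy. *Israel J. Math.* 57, 1987.
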